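# A METRICALLY REGULAR LIPSCHITZIAN EQUATION IN HILBERT SPACE WITH NO CONTINUOUS SOLUTION BRANCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a Lipschitzian function $f:\ell_2\to\mathbb R$ such that the equation $f(x)=y$ is globally metrically regular in Robinson's sense, although $f$ is not strictly monotone along any continuous curve. Its solution map therefore has no continuous selection on any nondegenerate interval. The pointbased condition of Huy and Yao fails at every solution, and it does so for every reformulation with an Asplund range space and a closed, sequentially normally compact graph. We also show that continuous branches do exist for globally regular scalar equations on Hilbert spaces when the product of the Lipschitz and regularity constants is less than $\sqrt2$.

*Mathematics Subject Classification:* 49J52, 49J53, 46B80, 54C65.

*Key words and phrases:* Metric regularity, Implicit multifunction, Normal coderivative, Continuous selection, Lipschitz quotient.

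## 1. Introduction

Let $F:X\times Y\rightrightarrows Z$ be a multifunction between Banach spaces. We consider the parametric system

$$0\in F(x,y)\tag{1.1}$$

and its solution map $G(y)=\{x\in X: 0\in F(x,y)\}$. Metric regularity in Robinson's sense around $\omega_0=(x_0,y_0,0)\in\operatorname{gph}F$ means that, for some $\kappa>0$,

$$\operatorname{dist}(x,G(y))\le\kappa\operatorname{dist}(0,F(x,y))\tag{1.2}$$

whenever $(x,y)$ is near $(x_0,y_0)$ and the right-hand side is small.

Conditions for (1.2) in terms of Fréchet coderivatives were given by Ledyaev and Zhu [9] and by Ngai and Théra [11]. Extending a finite-dimensional theorem of Yen and Yao [12], Huy and Yao [6, Theorem 3.4] derived (1.2) from the pointbased condition

$$(0,y^*)\in D^*F(\omega_0)(z^*)\ \Longrightarrow\ y^*=0,\ z^*=0.\tag{1.3}$$

They assume weakly compactly generated Asplund spaces, a locally closed and sequentially normally compact graph, and inner semicompactness of a metric projection. Cuong and Kruger [3] review and unify the later sufficient conditions.

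In infinite dimensions, conditions on the normal coderivative need not be necessary at a given point; the exact criteria in [10, Chapter 4] use mixed coderivatives instead. This leaves two questions about the reach of [6]. Does its theorem have even a weak converse, in the sense that a regular system satisfies (1.3) *somewhere*, possibly after reformulation? And does (1.2), like the classical implicit function theorem, provide a continuous branch of solutions somewhere? Both questions already arise for

$$f(x)=y,\qquad f:\ell_2\to\mathbb R\ \text{ Lipschitzian}.\tag{1.4}$$

The known positive answers to the second question use convexity or compactness. Dontchev [4] obtains continuous selections when the inverse is locally closed- and convex-valued. Bates, Johnson, Lindenstrauss, Preiss and Schechtman [2] call globally regular Lipschitzian maps *Lipschitz quotients*, and show that these maps lift Lipschitzian curves when the domain is finite-dimensional. Drusvyatskiy, Ioffe and Lewis [5] construct curves of descent under a compactness assumption. Very irregular Lipschitz quotients exist on separable spaces containing $\ell_1$ [7], but such spaces are not Asplund.

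Our purpose is to answer both questions negatively by one equation of the form (1.4). For such equations, condition (1.3) yields a Lipschitzian branch through the reference solution (Proposition 3.8). In contrast, the estimate (1.2) can hold globally with no continuous branch through any solution (Theorem 3.2). We know of no earlier example of this kind in an Asplund space.

Section 2 collects the tools we need. Section 3 contains the construction, its consequences, and a lower bound on the constants of any such example.

## 2. Preliminaries

All spaces are real, and Hilbert spaces are identified with their duals. The symbol $\oplus$ denotes a Hilbert sum, $B_r(x)$ is a closed ball, and $t_+=\max\{t,0\}$.

We follow [10]. For a locally closed set $\Theta$ in an Asplund space, $\widehat N(w;\Theta)$ is the Fréchet normal cone. The cone $N(w;\Theta)$ consists of the weak* limits of sequences $w_k^*\in\widehat N(w_k;\Theta)$ with $w_k\to w$. The set is *sequentially normally compact* (SNC) at $w$ if every such sequence with weak* limit $0$ tends to $0$ in norm. The relation $(x^*,y^*)\in D^*F(\omega)(z^*)$ means $(x^*,y^*,-z^*)\in N(\omega;\operatorname{gph}F)$.

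The limiting subdifferential $\partial\varphi$ is obtained from Fréchet subgradients by the analogous limiting process. For a locally Lipschitzian $\varphi$ on a separable Hilbert space, $\partial\varphi$ is locally bounded, and its graph is sequentially closed in the norm$\times$weak topology [10, Theorem 3.60].

**Theorem 2.1.** ([10, Theorems 3.36 and 3.8]). *Let $U,W$ be Asplund spaces.*

(i) *If $\varphi_1$ is locally Lipschitzian on $U$, and $\varphi_2$ is lower semicontinuous and finite at $u$, then $\partial(\varphi_1+\varphi_2)(u)\subset\partial\varphi_1(u)+\partial\varphi_2(u)$.*

(ii) *Let $A:U\to W$ be bounded and linear, and let $\Theta\subset W$ be locally closed and SNC at $Au\in\Theta$. If $N(Au;\Theta)\cap\ker A^*=\{0\}$, then $N(u;A^{-1}\Theta)\subset A^*N(Au;\Theta)$.*

**Theorem 2.2.** (Lasry and Lions [8]; see [1] for unbounded functions). *Let $f$ be $L$-Lipschitzian on a Hilbert space. For all small $\delta>0$, the function*

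$$k(x)=\sup_{w'}\inf_w\Big[f(x+w+w')+\frac{\|w\|^2}{2\delta}-\frac{\|w'\|^2}{\delta}\Big]\tag{2.1}$$

*is differentiable and has a Lipschitzian gradient.*

In (2.1) one may restrict to $\|w\|\le2L\delta$ and $\|w'\|\le L\delta$. The formula also shows that $k$ is $L$-Lipschitzian and that $|k-f|\le L^2\delta$.

## 3. Main Results

We begin with the properties that will be carried through the construction.

**Definition 3.1.** Let $H$ be a Hilbert space, $f:H\to\mathbb R$ and $c>0$.

(a) $f$ is *$c$-steep* on $\Omega\subset H$ if there is $r>0$ such that each $x\in\Omega$ has a vector $v$ with $\|v\|\le1$ and

$$f(z+tv)\ge f(z)+ct\qquad\forall z\in B_r(x),\ t\in[0,r].\tag{3.1}$$

(b) A number $y$ is a *barrier* for $f$ if no continuous $\gamma:[-1,1]\to H$ satisfies $f(\gamma(t))<y$ for all $t<0$ and $f(\gamma(t))>y$ for all $t>0$.

(c) For a finite set $T\subset\mathbb R$, the pair $(f,T)$ is *$(c,L)$-admissible* if:

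- $f$ is $L$-Lipschitzian;
- every element of $T$ is a barrier for $f$;
- no point of $f^{-1}(T)$ is a local minimizer or a local maximizer of $f$;
- $f$ is $c$-steep on $\{x:\operatorname{dist}(f(x),T)\ge\tau\}$ for every $\tau>0$.

Replacing $(v,r)$ by $(-v,r/2)$ shows that $-f$ is $c$-steep wherever $f$ is.

Our main result is the following.

**Theorem 3.2.** *There is a $4$-Lipschitzian function $f:\ell_2\to\mathbb R$ such that, with $G=f^{-1}$:*

(a) *$\operatorname{dist}(x,G(y))\le10^4|f(x)-y|$ for all $x\in\ell_2$ and $y\in\mathbb R$.*

(b) *If $I$ is a nondegenerate interval and $\gamma:I\to\ell_2$ is continuous, then $f\circ\gamma$ is not strictly monotone. In particular, $G$ has no continuous selection on $I$.*

(c) *$0\in\partial f(x)\cap\partial(-f)(x)$ for every $x$. Moreover, let $Z$ be Asplund and let $F:\ell_2\times\mathbb R\rightrightarrows Z$ have solution map $G$. Then (1.3) fails at every $\omega_0=(x_0,y_0,0)\in\operatorname{gph}F$ at which the graph is locally closed and SNC.*

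The proof rests on several auxiliary results. We first build a regular function with one barrier. Its positive and negative regions interlace through disjoint horns, in the spirit of the lakes of Wada. Infinite dimensionality allows all the horns to widen at the same rate. We then insert a small copy of this function at each rational level, with a summable loss in the constants.

**Proposition 3.3.** *If $(f,T)$ is $(c,L)$-admissible, then $\operatorname{dist}(x,f^{-1}(y))\le|f(x)-y|/c$ for all $x$ and $y$.*

*Proof.* By symmetry, let $y>f(x)$. Suppose first that $[f(x),y)\cap T=\emptyset$, and take $0<c'<c$. Ekeland's principle gives a point $x'$ that minimizes $(y-f)_++c'\|\cdot-x'\|$ and satisfies

$$(y-f(x'))_++c'\|x'-x\|\le y-f(x).$$

If $f(x')<y$, then $f(x')\in[f(x),y)$, so (3.1) holds at $x'$ and contradicts minimality. Thus $f(x')\ge y$, and the segment $[x,x']$ meets $f^{-1}(y)$. Letting $c'\uparrow c$ gives the estimate.

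If $f(x)\in T$ and $(f(x),y)\cap T=\emptyset$, approximate $x$ by points where $f>f(x)$ and apply the first case. In general, divide $[f(x),y]$ at the points of $T$ and add the estimates. ∎

To describe the horns, fix a unit vector $e_0\in\ell_2$ and put

$$s(x)=\langle x,e_0\rangle,\qquad \alpha=10^{-3}.$$

An *axis of sign* $\sigma\in\{-1,1\}$ is a curve $p(\rho)=\rho e+q(\rho)$, $\rho\in\mathbb R$. Here $e\perp e_0$ is a unit vector, and $q$ is a $C^1$ curve in a finite-dimensional subspace of $e^\perp$, subject to the following conditions:

(A1) $\|q'\|\le1$, and $q'$ is $(32/\tau)$-Lipschitzian on $[\tau,\infty)$ for each $\tau\in(0,1]$;

(A2) $q'=\sigma e_0$ on $[33/32,\infty)$;

(A3) $|s(p(\rho))|<1-\rho/20$ for $0\le\rho\le17/16$.

For $\rho\ge0$ and $\nu\in\{-1,1\}$, conditions (A2) and (A3) give

$$\sigma s(p(\rho))\ge\rho-3,\tag{3.2}$$

$$\nu s(p(\rho))\ge1-\rho/20\ \Longrightarrow\ \rho>17/16\ \text{ and }\ \nu=\sigma.\tag{3.3}$$

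For an axis $p_j$ with data $e_j,q_j,\sigma_j$ $(j\ge1)$, define

$$\rho_j(x)=\langle x,e_j\rangle,\qquad\psi_j(x)=\|x-p_j(\rho_j(x))\|-\alpha\rho_j(x).$$

Its *horn* is the closed set $C_j=\{\psi_j\le0\}$, on which $\rho_j\ge0$. The vector

$$x-p_j(\rho_j(x))=(x-\rho_j(x)e_j)-q_j(\rho_j(x))$$

is orthogonal to $e_j$, and this expression shows that $\psi_j$ is $2$-Lipschitzian.

**Proposition 3.4.** *Let $p_1,\dots,p_{k-1}$ be axes such that*

$$\psi_i(p_j(\rho))\ge\rho/16\qquad\text{for } i<j \text{ and } \rho\ge0.\tag{3.4}$$

*Let $|s(z)|<1$, $z\notin C_1\cup\dots\cup C_{k-1}$ and $\sigma\in\{-1,1\}$. Then there is an axis $p_k$ of sign $\sigma$ with $p_k(0)=z$ such that (3.4) also holds for $j=k$.*

*Proof.* Take a finite-dimensional subspace $M$ containing $z,e_0,\dots,e_{k-1}$ and the given axes. Choose a unit vector $e\perp M$. We seek $p_k(\rho)=\rho e+q(\rho)$ with $q$ taking values in $M$. Orthogonality gives

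$$\psi_j(\rho e+m)\ge\max\{\psi_j(m),\ \rho-\alpha\rho_j(m)\}\qquad(m\in M,\ \rho\ge0,\ j<k).\tag{3.5}$$

Call an index $j<k$ *large for* $(m,r)$ if $\alpha\rho_j(m)>r/2$. Call $m\in M$ *$r$-free* if $1-|s(m)|\ge r/8$ and $\psi_j(m)\ge r/8$ for all such $j$.

*Claim.* If $m$ is $r$-free and $0<r\le1/2$, there is $w\in M$ with $\|w\|\le1$ such that

$$1-|s(m+tw)|\ge\frac r8+\frac t4,\qquad\psi_j(m+tw)\ge\frac r8+\frac t4\tag{3.6}$$

for all $t\in[0,r/2]$ and all $j$ that are large for $(m,r)$.

Call a large index $j$ *close* if $\psi_j(m)\le2r$. For large indices that are not close, the second inequality in (3.6) holds for every $\|w\|\le1$.

If $j$ is close and $R=\rho_j(m)$, then

$$r<2\alpha R,\qquad0<\|m-p_j(R)\|\le\alpha R+2r<5\alpha R.$$

If some $i<j$ were also close, we would have $\psi_i(p_j(R))\le2r+10\alpha R<R/16$, contrary to (3.4). So at most one index is close. When it exists, let $n$ be the unit vector in the direction of $m-p_j(R)$. Then $n\in M$, $n\perp e_j$, and $\psi_j(m+tn)=\psi_j(m)+t$ for $t\ge0$.

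*Case 1: $1-|s(m)|>r$.* The first inequality in (3.6) holds for every $\|w\|\le1$. Take $w=n$ if a close index exists, and $w=0$ otherwise.

*Case 2: $1-|s(m)|\le r$.* Let $\nu$ be the sign of $s(m)$. Since $|s(m)|\ge1/2$ and $t\le1/4$, this sign does not change along the segment in (3.6). If no index is close, take $w=-\nu e_0$.

If $j$ is close, then $\nu s(p_j(R))\ge1-7\alpha R$. By (3.3), $\sigma_j=\nu$ and $R>17/16$. Hence $R-r>(1-2\alpha)R>33/32$, so $p_j'=e_j+\nu e_0$ on $[R-r,\infty)$. Take

$$w=\tfrac14n-\tfrac12(e_j+\nu e_0).$$

Then $\|w\|\le(1+2\sqrt2)/4<1$ and $\nu s(w)\le-1/4$. Moreover, $\rho_j(m+tw)=R-t/2$ and

$$m+tw-p_j(R-t/2)=m-p_j(R)+tn/4.$$

Thus $\psi_j(m+tw)=\psi_j(m)+t/4+\alpha t/2$. This proves the claim.

Choose $N\ge1$ so that $1-|s(z)|$ and all $\psi_j(z)$ are at least $2^{-N}$. Put $q=z$ on $(-\infty,2^{-N}]$. Successively for $r=2^{-N},2^{-N+1},\dots,1/2$, apply the claim to $m=q(r)$ and set

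$$q'(\rho)=\frac2r\min\{\rho-r,\,2r-\rho\}\,w\qquad(r\le\rho\le2r).$$

On this interval $q(\rho)=m+tw$, with $t$ increasing from $0$ to $r/2$. An index that is large for $(q(\rho),\rho)$ is large for $(m,r)$, because

$$\alpha\rho_j(m)>\rho/2-\alpha(\rho-r)\ge r/2.$$

Therefore (3.6) shows that $q(2r)$ is $2r$-free, and the recursion continues. Together with (3.5), it also gives

$$1-|s(p_k(\rho))|\ge\rho/16,\qquad\psi_j(p_k(\rho))\ge\rho/16\qquad(0\le\rho\le1,\ j<k).$$

For $\rho\ge1$ set $q'(\rho)=\sigma\min\{1,32(\rho-1)\}e_0$. Conditions (A1) and (A2) hold by construction. Since $1-|s(q(1))|\ge1/8$, we have $1-|s(q(\rho))|\ge1/16>\rho/20$ on $[1,17/16]$. Thus (A3) holds as well.

It remains to check (3.4) for $\rho\ge1$. Put $R=\rho_j(p_k(\rho))$ and $D=\|p_k(\rho)-p_j(R)\|$, so that $D\ge\rho\ge1$. If $R\ge0$, then (3.2) yields

$$R-3\le|s(p_k(\rho))|+D\le1+\rho+D.$$

So $R\le6D$ in all cases, and $\psi_j(p_k(\rho))\ge(1-6\alpha)D\ge\rho/16$. ∎

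**Proposition 3.5.** *There is $u:\ell_2\to\mathbb R$ such that $(u,\{0\})$ is $(\alpha/4,2)$-admissible, $u=s$ on $\{|s|\ge2\}$, and $|u|\le2$ on $\{|s|\le2\}$.*

*Proof.* Enumerate the pairs $(W,\sigma)$, where $W$ belongs to a countable base of open sets and $\sigma=\pm1$. Treat them in order. If the horns already built do not cover $W\cap\{|s|<1\}$, use Proposition 3.4 to add an axis of sign $\sigma$ starting at an uncovered point of that set.

The horns are pairwise disjoint. Indeed, let $j<k$, $x\in C_k$ and $\rho=\rho_k(x)$. If $\rho=0$, then $x=p_k(0)\notin C_j$. If $\rho>0$, then $\psi_j(x)\ge\rho/16-2\alpha\rho>0$.

Furthermore, (3.3) implies

$$x\in C_k,\ \ \nu s(x)\ge1\ \Longrightarrow\ \nu=\sigma_k,\ \ \rho_k(x)>17/16.\tag{3.7}$$

Consequently the two sets

$$K_\sigma=\{\sigma s\ge1\}\cup\bigcup_{\sigma_k=\sigma}C_k\qquad(\sigma=\pm1)$$

are disjoint. With $\theta(t)=\min\{2(t-1)_+,t_+\}$, define

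$$u_\sigma=\max\Big\{\theta(\sigma s),\ \sup_{\sigma_k=\sigma}(-\psi_k)\Big\},\qquad u=u_1-u_{-1}.$$

By (3.2), on $C_k$ we have $|s|\ge(1-\alpha)\rho_k-3$, and hence $-\psi_k\le\alpha\rho_k\le2\alpha(|s|+3)$. Each $u_\sigma$ is therefore finite, nonnegative and $2$-Lipschitzian, and it vanishes off $K_\sigma$. The asserted relations between $u$ and $s$ follow. A segment on which $u$ changes sign contains a common zero of $u_1$ and $u_{-1}$, so $u$ is $2$-Lipschitzian too.

*Zero is a barrier.* Suppose that $\gamma$ is a curve as in Definition 3.1(b), and let $z=\gamma(0)$. If $s(z)<1$, then for small $t>0$ the curve lies in the union of the disjoint open sets $\{\psi_k<0\}$ with $\sigma_k=1$. By connectedness it lies in one of them, and $z$ belongs to the corresponding horn. Thus $z\in K_1$, which is also true if $s(z)\ge1$. The same argument for $t<0$ gives $z\in K_{-1}$, a contradiction.

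*No zero is a local extremum.* Let $u(z)=0$. Then $|s(z)|\le1$ and $\psi_k(z)\ge0$ for all $k$. Let $W$ be a basic neighborhood of $z$. We show that finitely many horns cannot cover $W\cap\{|s|<1\}$.

This is clear if $z$ belongs to none of them. If $z\in C_j$, put $\rho=\rho_j(z)$ and

$$z_t=z+p_j(\rho-t)-p_j(\rho).$$

Then $\psi_j(z_t)=\alpha t$. For small $t>0$, the point $z_t$ lies in $W$ and outside all the finitely many horns. It also satisfies $|s(z_t)|<1$; when $|s(z)|=1$, this follows from (3.7) and (A2).

Hence axes of both signs start in $W$. Since $\sigma_ku(p_k(\rho))\ge\alpha\rho$ for $\rho>0$, the function $u$ takes both signs in $W$.

*Steepness.* Let $0<\tau\le1$ and $u(x)\ge\tau$; the case $u(x)\le-\tau$ is symmetric. On $B=B_{\tau/8}(x)$ we have $u=u_1\ge3\tau/4$. A term in the definition of $u_1$ that is at most $\tau/4$ at $x$ is at most $\tau/2$ on $B$, and can be omitted there. At most two terms remain: $\theta(s)$ and a single $-\psi_k$. If $\theta(s)$ remains, then $s>1$ on $B$.

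Put $r=\alpha\tau/128$. If only $\theta(s)$ remains, take $v=e_0$. Otherwise put $\rho=\rho_k(x)>\tau/(4\alpha)$ and $v=p_k'(\rho)/2$. For $z\in B_r(x)$ and $0\le t\le r$, condition (A1) gives

$$\psi_k(z)-\psi_k(z+tv)\ge\frac{\alpha t}2-\int_0^{t/2}\|q_k'(\rho)-q_k'(\rho_k(z)+\xi)\|\,d\xi\ge\frac{\alpha t}2-\frac t2\cdot\frac{64r}\tau=\frac{\alpha t}4.$$

If $\theta(s)$ also remains, then $s(v)=1/2$ by (3.7), so this term increases by at least $t/2$. Thus (3.1) holds for $u$ with $c=\alpha/4$. ∎

Direct composition of copies of $u$ would multiply the constants. The next result avoids this by first making the slope almost $1$ near the chosen level.

**Proposition 3.6.** *Let $0<\varepsilon<c\le1\le L$ and $\eta>0$. Let $f$ be $L$-Lipschitzian on a Hilbert space $H$ and $c$-steep on $\Omega=\{|f|\le\eta\}$. Then there are $g:H\to\mathbb R$ and $r\in(0,\eta)$ such that:*

(i) *$g=f$ on $\{|f|\ge\eta/2\}$, and $|g|\le\eta$ on $\Omega$;*

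(ii) *$g$ is $(L+\varepsilon)$-Lipschitzian on $H$ and $(c-\varepsilon)$-steep on $\Omega$;*

(iii) *if $|g(x)|\le r$, then $g-\langle n,\cdot\rangle$ is $\varepsilon$-Lipschitzian on $B_r(x)$ for some unit vector $n$.*

*Proof.* Take $k$ from (2.1), with $\delta$ so small that

$$|k-f|\le\min\{\eta/16,\ \varepsilon\eta/(8L)\}.$$

Only translations of length at most $3L\delta$ enter (2.1). For small $\delta$, inequality (3.1) therefore passes from $f$ to $k$ with the same vectors $v$ and half the radius. In particular, $c\le\|\nabla k\|\le L$ on $\Omega$.

Put $\chi=\min\{1,(2-4|f|/\eta)_+\}$ and $g_1=f+\chi(k-f)$. Then

$$g_1(z')-g_1(z)=(1-\chi(z))\big(f(z')-f(z)\big)+\chi(z)\big(k(z')-k(z)\big)+\big(\chi(z')-\chi(z)\big)(k-f)(z').$$

The last term has absolute value at most $\varepsilon\|z'-z\|/2$. So $g_1$ satisfies (ii).

The function $b=1/\max\{\|\nabla k\|,c\}-1$ is bounded and Lipschitzian, with constant $\Lambda$, say. Choose $\beta\in(0,\eta/16)$ such that

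$$\beta(L+\Lambda)\le\varepsilon/2,\qquad\beta\sup|b|\le\eta/4.$$

Take a smooth $\zeta:\mathbb R\to[-\beta,\beta]$, supported in $[-\beta,\beta]$, with $-\beta\le\zeta'\le1$ and $\zeta(t)=t$ near $0$. Define

$$g=g_1+b\,\zeta(k).$$

Property (i) follows from these choices.

Let $\Omega'=\{|k|\le\eta/8\}\subset\Omega$. On the ball of radius $\eta/(16L)$ about $x$, we have $g=g_1$ if $x\notin\Omega'$, and $g_1=k$ if $x\in\Omega'$. In the latter case write

$$g=\big[k+b(x)\zeta(k)\big]+(b-b(x))\zeta(k).$$

The bracket has a Lipschitzian gradient, with a constant independent of $x$. With $\mu=\|\nabla k(x)\|\in[c,L]$, its gradient at $x$ is

$$n_x=\big(\mu+(1-\mu)\zeta'(k(x))\big)\frac{\nabla k(x)}\mu.$$

The coefficient in parentheses belongs to $[c-\beta L,L+\beta L]$. The remaining summand of $g$ is $\Lambda(\beta+Lr)$-Lipschitzian on $B_r(x)$. Hence, for a small $r$ independent of $x\in\Omega'$, the function $g-\langle n_x,\cdot\rangle$ is $(\Lambda\beta+\varepsilon/2)$-Lipschitzian on $B_r(x)$. This gives steepness in the direction $\nabla k(x)/\mu$ and the local, hence global, Lipschitz bound in (ii).

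Finally, $|g|>\eta/16$ off $\Omega'$. For $x\in\Omega'$, the function $t\mapsto t+b(x)\zeta(t)$ vanishes at $0$ and has derivative at least $c/(2L)$. Thus $|k(x)|\le2L|g(x)|/c$. After decreasing $r$, the inequality $|g(x)|\le r$ forces $x\in\Omega'$ and $\zeta'(k(x))=1$. Then $\|n_x\|=1$, which proves (iii). ∎

**Proposition 3.7.** *Let $(f,T)$ be $(c,L)$-admissible on $H$, where $0<\varepsilon<c\le\alpha/8$ and $L\ge3$. Let $y\in\mathbb R$ and $0<2\eta<\operatorname{dist}(y,T)$. Then there is $\tilde f:H\oplus\ell_2\to\mathbb R$ such that $(\tilde f,T\cup\{y\})$ is $(c-\varepsilon,L+\varepsilon)$-admissible and*

$$\tilde f(x,h)=f(x)\ \text{ if }|f(x)-y|\ge\eta,\qquad|\tilde f(x,h)-y|\le\eta\ \text{ otherwise}.\tag{3.8}$$

*Proof.* Assume $y=0$, and take $g,r$ from Proposition 3.6. Identify the domain of $u$ with $\mathbb R\oplus\ell_2$, so that $s$ is the first coordinate. Set

$$\delta=r/3,\qquad\Phi(x,h)=(g(x),h),\qquad\tilde f=\delta\,u(\Phi/\delta).$$

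Then $\tilde f=g$ where $|g|\ge2\delta$, and $|\tilde f|\le2\delta$ elsewhere. This gives (3.8).

For $y'\in T$, the functions $\tilde f-y'$ and $f-y'$ have the same sign everywhere. So $y'$ remains a barrier, and its level set contains no local extremum. Zero is a barrier because $\Phi/\delta$ would carry a curve crossing it to a curve crossing the zero level of $u$.

If $|g(x)|>r$, then $\tilde f=g$ on a ball of fixed radius about $(x,h)$. If $|f(x)|>\eta$, then also $g=f$ on a ball of fixed radius about $x$. Thus at points with $|g(x)|>r$, the required Lipschitz and steepness bounds are inherited from $g$ and $f$.

Now let $|g(x)|\le r$, and take $n$ from Proposition 3.6(iii). On $B_r(x,h)$, the map $\Phi$ differs from the linear map $(x',h')\mapsto(\langle n,x'\rangle,h')$ by an $\varepsilon$-Lipschitzian map. So $\tilde f$ is Lipschitzian there with constant $2(1+\varepsilon)\le3$.

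Suppose in addition that $|\tilde f(x,h)|\ge\tau>0$. Let $(v_0,v_1)$ be a steepness vector for $\delta u(\cdot/\delta)$ at $\Phi(x,h)$. Then $(v_0n,v_1)$ satisfies (3.1) for $\tilde f$ with constant $\alpha/4-2\varepsilon\ge c-\varepsilon$. For fixed $\tau$, the radius can be chosen independently of $(x,h)$.

Finally, every zero of $\tilde f$ has $|g(x)|\le r$. There $g$ is locally strictly increasing along $n$, so $\Phi$ maps neighborhoods of $(x,h)$ onto neighborhoods of $\Phi(x,h)$. By Proposition 3.5, no zero of $\tilde f$ is a local extremum. ∎

The last auxiliary result connects branches with (1.3). Its finite-dimensional step is the familiar compactness argument used in [2, 5].

**Proposition 3.8.** *Let $\varphi:\ell_2\to\mathbb R$ be locally Lipschitzian, and let $y_0=\varphi(x_0)$.*

(i) *If $0\notin\partial\varphi(x_0)$, there are $\delta>0$ and a Lipschitzian curve $\gamma:[0,\delta]\to\ell_2$ with $\gamma(0)=x_0$ and $\varphi(\gamma(t))=y_0-t$.*

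(ii) *Let $\varphi^{-1}$ be the solution map of (1.1), with $Z$ Asplund. Suppose that $\operatorname{gph}F$ is locally closed and SNC at $\omega_0$ and that (1.3) holds. Then $\varphi^{-1}$ has a Lipschitzian selection near $y_0$ with value $x_0$ at $y_0$.*

*Proof.* (i) If for each $n$ some element of $\partial\varphi(x_0)$ had its first $n$ coordinates zero, these elements would converge weakly to $0$, giving $0\in\partial\varphi(x_0)$. Hence $\partial\varphi(x_0)\cap M^\perp=\emptyset$ for some finite-dimensional subspace $M$.

Let $\varphi_0$ be the restriction of $\varphi$ to $x_0+M$. Theorem 2.1(i), applied with the indicator function of $x_0+M$, gives $0\notin\partial\varphi_0(x_0)$. Working in $x_0+M$, choose $c,r>0$ such that all subgradients of $\varphi_0$ on $B_r(x_0)$ have norm greater than $c$.

If $B_{t/c}(x)\subset B_r(x_0)$, the sum rule shows that $\varphi_0+c\|\cdot-x\|$ attains its minimum over $B_{t/c}(x)$ on the boundary. By continuity, this ball contains a point with value $\varphi_0(x)-t$. Starting from $x_0$, take $N$ such steps with $t=cr/N$ and interpolate linearly. The resulting curves on $[0,cr]$ are $(1/c)$-Lipschitzian. The Arzelà–Ascoli theorem gives $\gamma$ as a limit.

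(ii) Apply Theorem 2.1(ii) to $A(x,y)=(x,y,0)$ and $\Theta=\operatorname{gph}F$, so that $A^{-1}\Theta=\operatorname{gph}\varphi$. Condition (1.3) supplies the qualification condition and then yields

$$(0,\pm1)\notin N((x_0,y_0);\operatorname{gph}\varphi).$$

A Fréchet subgradient $x^*$ of $\pm\varphi$ gives a Fréchet normal $(x^*,\mp1)$ to $\operatorname{gph}\varphi$. Therefore $0\notin\partial\varphi(x_0)\cup\partial(-\varphi)(x_0)$. Apply (i) to $\varphi$ and $-\varphi$, and join the two curves. ∎

*Proof of Theorem 3.2.* Let $y_1,y_2,\dots$ enumerate the rationals without repetition. Put

$$\varepsilon_n=2^{-n}10^{-5},\qquad\eta_n=2^{-n-2}\min\big(\{1\}\cup\{|y_n-y_i|:i<n\}\big).$$

Start with $f_0(x)=x$ on $\mathbb R$; the pair $(f_0,\emptyset)$ is $(\alpha/8,3)$-admissible. Apply Proposition 3.7 successively with $y_n,\eta_n,\varepsilon_n$. This gives $(c_n,L_n)$-admissible pairs $(f_n,\{y_1,\dots,y_n\})$ with $c_n>10^{-4}$ and $L_n<4$.

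Using orthogonal projections, regard all the $f_n$ as functions on $\mathbb R\oplus\ell_2\oplus\ell_2\oplus\cdots$, which is isometric to $\ell_2$. By (3.8), $|f_n-f_{n-1}|\le2\eta_n$. Hence $f_n$ converges uniformly to a $4$-Lipschitzian function $f$.

(a) Let $y>f(x)$ and $\varepsilon>0$, and take $n$ with $|f_n-f|\le\varepsilon$. Proposition 3.3 gives $x'$ with

$$f_n(x')=y+\varepsilon,\qquad\|x'-x\|\le10^4(y-f(x)+2\varepsilon).$$

Since $f(x')\ge y$, the segment $[x,x']$ meets $G(y)$. Let $\varepsilon\downarrow0$. The case $y<f(x)$ is symmetric.

(b) Fix $i$, and let $n>i$. If $f_n(x)\ne f_{n-1}(x)$, both values lie within $\eta_n$ of $y_n$. Thus, for every $x$,

$$|f_n(x)-f_{n-1}(x)|\le2^{-n}|f_{n-1}(x)-y_i|.$$

Since $\prod_{n\ge1}(1-2^{-n})>0$, the functions $f-y_i$ and $f_i-y_i$ have the same sign everywhere. So every rational is a barrier for $f$.

If $f\circ\gamma$ were strictly monotone, it would take a rational value at an interior point of $I$. After restricting, reparametrizing and possibly reversing $\gamma$, this contradicts Definition 3.1(b).

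(c) Combine (b) with Proposition 3.8(i) for $\pm f$ and with Proposition 3.8(ii). ∎

**Remark 3.9.** The mapping $F(x,y)=\{f(x)-y\}$ satisfies every assumption used for (1.2) in [6, Theorem 3.4] except (1.3). Its graph is closed, and the metric projection of $0$ onto $F(x,y)$ is continuous. The graph is SNC because its Fréchet normals satisfy $y^*=z^*$ and $\|x^*\|\le4|z^*|$.

By (a), all Fréchet subgradients of $\pm f$ have norm at least $10^{-4}$. Thus replacing (1.3) by a uniform Fréchet bound of the kind used in [9, 11] preserves metric regularity, but can lose all the branches provided by Proposition 3.8.

The example extends to systems with more parameters.

**Corollary 3.10.** *Let $X$ be a Banach space admitting a bounded linear surjection onto $\ell_2$, for instance an infinite-dimensional Hilbert space or $L_p[0,1]$ with $1<p<\infty$. Let $Y=\mathbb R^m$, $m\ge1$, or $Y=\ell_2$. There is a Lipschitzian, globally metrically regular map $\Psi:X\to Y$ such that no nonconstant $C^1$ curve in $Y$ has the form $\Psi\circ\gamma$ with $\gamma$ continuous.*

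*Proof.* On the Hilbert sum of $m$, or countably many, copies of $\ell_2$, define

$$\Psi_0((x_i)_i)=(f(x_i)-f(0))_i.$$

The Lipschitz and regularity estimates follow by summing squares. A nonconstant $C^1$ curve has a coordinate that is strictly monotone on some subinterval, so Theorem 3.2(b) excludes a continuous lift. Compose $\Psi_0$ with a linear surjection from $X$ onto its domain, and use the open mapping theorem. ∎

We close by showing that the product of the two constants in Theorem 3.2 cannot be brought close to $1$.

**Proposition 3.11.** *Let $f$ be an $L$-Lipschitzian real function on a Hilbert space, with*

$$\operatorname{dist}(x,f^{-1}(y))\le\kappa|f(x)-y|\qquad\text{for all }x\text{ and }y.$$

*If $L\kappa<\sqrt2$, then any $x_0,x_1$ with $f(x_0)<f(x_1)$ are joined by a Hölder continuous selection of $f^{-1}$ on $[f(x_0),f(x_1)]$.*

*Proof.* Rescale $f$ so that $L=1$. Increasing $\kappa$ if necessary, assume $c=1/\kappa\in(1/\sqrt2,1)$. Fix vectors $m,w$ and put $R=c\|w\|/\sqrt{1-c^2}$.

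For each $\varepsilon>0$, some point within $R+\varepsilon$ of $m$ has value $f(m)+cR$. By the parallelogram law, its mean distance to $m+w$ and $m-w$ is at most $\sqrt{(R+\varepsilon)^2+\|w\|^2}$. Letting $\varepsilon\downarrow0$ gives

$$\frac{f(m+w)+f(m-w)}2-f(m)\ge cR-\sqrt{R^2+\|w\|^2}=-\sqrt{1-c^2}\,\|w\|.$$

The same holds for $-f$. Choose $\lambda$ with $\sqrt{1-c^2}/c<\lambda<1$. By regularity, some point within $\lambda\|w\|$ of $m$ has value $\frac12(f(m+w)+f(m-w))$.

Thus for any $x,x'$ there is a point with value $\frac12(f(x)+f(x'))$ whose distance to each of them is at most $\frac{1+\lambda}2\|x-x'\|$. Repeated subdivision, starting from $x_0,x_1$, defines a selection at the dyadic points of $[f(x_0),f(x_1)]$. Consecutive points of generation $n$ are at distance at most $(\frac{1+\lambda}2)^n\|x_0-x_1\|$. Summing over generations gives a Hölder estimate with exponent $\log_2\frac2{1+\lambda}>0$, and the selection extends to the whole interval by completeness. ∎

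**Remark 3.12.** The constant $\sqrt2$ is sharp in Proposition 3.11. For $f(a,b)=|a|-|b|$ on $\mathbb R^2$, one can take $L=\sqrt2$ and $\kappa=1$. No continuous selection on $[1,2]$ joins $(1,0)$ to $(-2,0)$, since $f\le0$ on the line $a=0$.

For the complete absence of branches on $\ell_2$, Theorem 3.2 and Proposition 3.11 place the infimum of $L\kappa$ in $[\sqrt2,\,4\cdot10^4]$. We do not determine its value, nor whether an example as in Theorem 3.2 exists on every infinite-dimensional Banach space.
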